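# Symmetric Shared Information – An Additive Measure for Any Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much information do several random variables share if none of them is singled out as the target? Bertschinger, Rauh, Olbrich and Jost proposed that shared information should be symmetric in all its arguments. They also showed that this strong symmetry excludes a non-negative decomposition on the lattice of Williams and Beer. We ask whether it is compatible with additivity over independent systems.

We show that it is. For any number of finite random variables we construct a strongly symmetric measure that satisfies the Williams–Beer axioms and is additive and continuous. The construction rests on a formula that expresses mutual information as an integral along a nested family of auxiliary variables. For three variables, the measure vanishes exactly when they can be generated without an ancestor common to all three.

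The resulting decomposition has negative terms, and this is unavoidable already for two explanatory variables. Every additive, left monotone measure that satisfies the Williams–Beer axioms has negative synergy on one explicit distribution of three bits.

## 1 Introduction

The components of a complex system often play interchangeable roles. When several neurons are recorded at rest, for example, none of them is the stimulus. For two components, mutual information says how much they share, and it treats both alike. One would like to have such a quantity for any number of components.

Consider three agents in two situations. In the first, all three watch the same coin toss. In the second, each two of them watch a separate toss, which is hidden from the third (the dyadic distribution of [22]). All pairwise mutual informations equal one bit in both cases. However, the second situation consists of three independent parts, and in each part one agent knows nothing. A measure that adds up over independent parts must therefore assign zero to it. In this way additivity makes precise the distinction between the same information and the same amount of information.

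Bertschinger, Rauh, Olbrich and Jost [1] added *strong symmetry* to the axioms of Williams and Beer [2]. They proved that it forces a negative term in the decomposition for three explanatory variables. Further incompatibilities were found later [4,5], and [6] gives a recent survey. Additivity was studied in [7]. Among the non-negative bivariate decompositions examined there, only that of [8] is both additive and continuous. Its shared information is not monotone in the target [4], and it is not strongly symmetric.

This leaves the question whether an additive, strongly symmetric measure exists at all, once the signs of the other terms are left free. The familiar symmetric quantities fail:

- The co-information can be negative.
- The common informations of Gács and Körner [9] and of Wyner [10] differ from mutual information for two variables.
- The smallest pairwise mutual information does not separate the two situations above.

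We know of no earlier treatment of this question, even for three variables.

Section 2 lists the properties and states the existence theorem. In Section 3 we grade distributions by how close they come to needing no common cause, and in Section 4 we use this grading to define the measure. Section 5 contains the main step: for two variables the measure equals the mutual information. Section 6 relates it to common knowledge and to the common ancestors of Steudel and Ay [12]. In Section 7 we determine its zeros for three variables and show why synergy must become negative.

## 2 Natural Properties of a Symmetric Measure

All random variables are finite, logarithms are binary, and $XY$ denotes the pair $(X,Y)$. A measure of shared information $I_\cap(S:A_1;\dots;A_k)$, $k\ge1$, is a function of the joint distribution of its arguments that does not depend on how states are labelled. The Williams–Beer axioms are, in the notation of [1]:

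- **(GP)** $I_\cap\ge0$. *(global positivity)*
- **(S₀)** $I_\cap$ is symmetric in $A_1,\dots,A_k$. *(weak symmetry)*
- **(I)** $I_\cap(S:A)=I(S:A)$. *(self-redundancy)*
- **(M)** $I_\cap(S:A_1;\dots;A_k)\le I_\cap(S:A_1;\dots;A_{k-1})$, with equality if $A_{k-1}$ is a function of $A_k$. *(monotonicity)*

We also consider the following properties from [1,3,7]:

- **(S₁)** $I_\cap$ is symmetric in $S,A_1,\dots,A_k$. *(strong symmetry)*
- **(LM)** $I_\cap(S:A_1;\dots;A_k)\le I_\cap(SS':A_1;\dots;A_k)$. *(left monotonicity)*
- **(Id)** $I_\cap(A_1A_2:A_1;A_2)=I(A_1:A_2)$. *(identity)*
- **(Ad)** If $(S,A_1,\dots,A_k)$ is independent of $(S',A'_1,\dots,A'_k)$, then $I_\cap(SS':A_1A'_1;\dots;A_kA'_k)$ is the sum of the values of $I_\cap$ on the two parts. *(additivity)*
- **(C)** On fixed state spaces, $I_\cap$ is continuous in the joint distribution. *(continuity)*

**Theorem 1.** *There is a measure of shared information, defined for any number of finite random variables, that has all nine properties.*

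Since **(S₁)** removes the special role of the target, we work with *systems* $\mathbf A=(A_1,\dots,A_k)$, $k\ge2$, and call the indices *agents*. For jointly distributed systems, possibly of different lengths, write $\mathbf A\preceq\mathbf B$ if every $B_j$ determines some $A_i$. This is the order of the partial information lattice. For systems of equal length put $\mathbf{AB}=(A_1B_1,\dots,A_kB_k)$.

We will construct a continuous function $I_{\rm sym}\ge0$ on systems such that

1. $I_{\rm sym}(\mathbf A)\le I_{\rm sym}(\mathbf B)$ whenever $\mathbf A\preceq\mathbf B$;
2. $I_{\rm sym}(\mathbf{AB})=I_{\rm sym}(\mathbf A)+I_{\rm sym}(\mathbf B)$ whenever $\mathbf A$ and $\mathbf B$ are independent;
3. $I_{\rm sym}(X,Y)=I(X:Y)$.

Theorem 1 then follows with $I_\cap(S:A_1;\dots;A_k)=I_{\rm sym}(S,A_1,\dots,A_k)$. Indeed, permuting or relabelling components gives a system that is both above and below the original one. So does appending a component that determines another one. Appending an arbitrary component, or replacing a component by a function of it, moves the system down. This gives **(S₁)**, **(M)** and **(LM)**, and with the third property it gives **(I)** and **(Id)**.

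## 3 Systems with Weakly Dependent Causes

Throughout, $0\le\theta<1$. Call a pair $(X,Y)$ *$\theta$-weak* if

$$I(W:X)+I(W:Y)\le(1+\theta)\,I(W:XY)$$

for every $W$ jointly distributed with it. Note that

$$I(W:X)+I(W:Y)-I(W:XY)=I(X:Y)-I(X:Y|W).\tag{1}$$

Thus each bit revealed about a $\theta$-weak pair removes at most $\theta$ bits of dependence, and the $0$-weak pairs are the independent ones.

This condition is the entropic form of hypercontractivity [13,14,15]. Lemma 2 below and the tensorization argument in Lemma 1 are standard in that theory, and we include their short proofs.

**Definition 1.** A *$\theta$-model* of $\mathbf A$ consists of finitely many independent $\theta$-weak pairs $(X_e,Y_e)$, whose members we call *atoms*, and of a set $J_i$ of atoms *seen* by each agent $i$. We require that no atom is seen by all agents, and that the distribution of $\mathbf A$ is obtained by making each $A_i$ a function of the atoms in $J_i$.

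The system $\mathbf A$, or its distribution, is *$\theta$-free* if it is a limit of distributions on the same state space that have $\theta$-models.

We write $Z$ for the collection of all atoms and $Z_J$ for those in $J$. A single independent atom can always be added by pairing it with a constant.

The set of $\theta$-free distributions is compact, grows with $\theta$, and contains the point masses. If $\mathbf A$ and $\mathbf B$ are independent and $\theta$-free, then so is $\mathbf{AB}$, since models can be placed side by side.

**Lemma 1.** *If $\mathbf A=(A_1,\dots,A_k)$ is $\theta$-free, then for every $W$*

$$\sum_{i=1}^k I(W:A_i)\le(k-1+\theta)\,I(W:\mathbf A).\tag{2}$$

*In particular, a pair is $\theta$-free if and only if it is $\theta$-weak.*

*Proof.* For a fixed channel $p(w|\mathbf a)$, both sides are continuous in $p(\mathbf A)$. So we may assume that $\mathbf A$ has a $\theta$-model. Generate $W$ from $\mathbf A$ by this channel, so that $I(W:Z)=I(W:\mathbf A)$.

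Let $P_e=X_eY_e$, let $V_{ie}$ be the part of $P_e$ seen by agent $i$, and let $W_e=WP_1\cdots P_{e-1}$. The chain rule and the independence of the pairs give

$$I(W:Z)=\sum_e I(W_e:P_e),\qquad I(W:A_i)\le I(W:Z_{J_i})\le\sum_e I(W_e:V_{ie}).$$

Fix $e$. Each term $I(W_e:V_{ie})$ is at most $I(W_e:P_e)$. If some agent sees neither atom of $P_e$, its term vanishes. Otherwise one agent sees only $X_e$ and another sees only $Y_e$, and their two terms add up to at most $(1+\theta)I(W_e:P_e)$. In both cases

$$\sum_iI(W_e:V_{ie})\le(k-1+\theta)\,I(W_e:P_e),$$

which proves (2). For the last statement, note that a $\theta$-weak pair is its own model. ∎

**Lemma 2.** *If $(X,Y)$ is $\theta$-weak, then all real functions $u,v$ satisfy*

$$|\operatorname{Cov}(u(X),v(Y))|\le\theta\sqrt{\operatorname{Var}u(X)\,\operatorname{Var}v(Y)}.$$

*Proof.* We may assume that $u,v$ have mean zero, variance one and correlation $r\ge0$. Put $h=u+v$, and for small $\varepsilon$ define $W\in\{\pm1\}$ by $p(w|x,y)=(1+w\varepsilon h(x,y))/2$. For $V\in\{X,Y,XY\}$,

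$$I(W:V)=\frac{\varepsilon^2}{2\ln2}\,E\big[E(h|V)^2\big]+o(\varepsilon^2).$$

We have $E[h^2]=2(1+r)$. By Cauchy–Schwarz, $E[E(h|X)^2]\ge E[hu]^2=(1+r)^2$, and likewise for $Y$. Hence $2(1+r)^2\le2(1+\theta)(1+r)$, that is, $r\le\theta$. ∎

The next lemma is responsible for the equality case of **(M)**. Agents that hold the same variable have to be merged into one, although they agree only approximately in an approximating model. We control this by the correlation bound, following an idea of Witsenhausen [16].

**Lemma 3.** *If $\mathbf A\preceq\mathbf B$ and $\mathbf B$ is $\theta$-free, then $\mathbf A$ is $\theta$-free.*

*Proof.* We begin with a claim about $\theta$-models. Let $F$ be a function of $Z_J$ and $G$ a function of $Z_{J'}$. Then there is a function $F^*$ of $Z_{J\cap J'}$ with

$$P(F\ne F^*)\le\frac{2}{1-\theta}\,P(F\ne G).\tag{3}$$

To see this, condition on $Z_{J\cap J'}=z$. The pairs remain independent, and each is either unchanged or has a constant member. So they remain $\theta$-weak. Now $F$ and $G$ depend on disjoint sets of atoms, and $(F,G)$ is conditionally $\theta$-weak by Lemma 1.

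Let $a_c$ and $b_c$ be the conditional probabilities of $F=c$ and $G=c$. Lemma 2 gives

$$P(F=G=c\,|\,z)\le\frac{a_c^2+b_c^2}{2}+\theta\,\frac{a_c(1-a_c)+b_c(1-b_c)}2 .$$

Summing over $c$ yields

$$P(F\ne G\,|\,z)\ge\frac{1-\theta}2\Big(1-\sum_ca_c^2\Big)\ge\frac{1-\theta}2\big(1-\max_ca_c\big).$$

So (3) holds if $F^*$ is a most likely value of $F$ given $z$.

Now choose indices $\pi(j)$ and functions $f_j$ with $A_{\pi(j)}=f_j(B_j)$, and let $D$ be the image of $\pi$. Take a system $\mathbf B'$ that has a $\theta$-model, with sets $J_j$, and lies within total variation distance $\delta$ of $\mathbf B$.

Let $i\in D$. Any two of the variables $f_j(B'_j)$ with $\pi(j)=i$ differ with probability at most $\delta$. Applying (3) repeatedly, we obtain a function $A'_i$ of the atoms in $J'_i=\bigcap_{\pi(j)=i}J_j$ that differs from each of these variables with probability $O(\delta)$. The implied constant depends only on $\theta$ and on the length of $\mathbf B$. Thus the distribution of $(A'_i)_{i\in D}$ is within $O(\delta)$ of that of $(A_i)_{i\in D}$. Moreover, $\bigcap_{i\in D}J'_i=\bigcap_jJ_j$ is empty.

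Generate the remaining components from $(A'_i)_{i\in D}$, using the conditional distribution that they have in $\mathbf A$. The randomness needed for this is a finite random table, which we add as a new atom. Agents outside $D$ see all atoms, and each agent $i\in D$ sees only $J'_i$. This is a $\theta$-model of a distribution within $O(\delta)$ of $p(\mathbf A)$. Let $\delta\to0$. ∎

## 4 The Function $I_{\rm sym}$

Wyner's common information is the least value of $I(W:XY)$ over all $W$ that make $X$ and $Y$ conditionally independent [10]. Yu, Li and Chen [11] replace independence by a bound on the conditional maximal correlation. This gives a family of quantities between those of Gács–Körner and Wyner. We use a relaxation of this kind, but impose it at all levels simultaneously on one nested family of variables.

**Definition 2.** An *explanation* of $\mathbf A$ is a family $(M_\theta)_{0\le\theta<1}$ of finite random variables, jointly distributed with $\mathbf A$ and changing at only finitely many values of $\theta$, such that

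- $M_{\theta'}$ is a function of $M_\theta$ whenever $\theta\le\theta'$;
- every posterior $p(\mathbf A|M_\theta=m)$ is $\theta$-free.

Its *cost* is $\int_0^1I(M_\theta:\mathbf A)\,d\theta$. We define $I_{\rm sym}(\mathbf A)$ as the infimum of the costs of all explanations.

As $\theta$ falls from one to zero, more and more has to be revealed, and a bit revealed at level $\theta$ costs $\theta$. The choice $M_\theta=\mathbf A$ shows that $0\le I_{\rm sym}(\mathbf A)\le H(\mathbf A)$.

It is convenient to discretize. An *$N$-step explanation* has $M_\theta=L_j$ for $j/N\le\theta<(j+1)/N$. So $L_{j+1}$ is a function of $L_j$, the posteriors given $L_j$ are $(j/N)$-free, and the cost is $\frac1N\sum_{j=0}^{N-1}I(L_j:\mathbf A)$. Let $I_N(\mathbf A)$ be the infimum of these costs.

From any explanation we obtain an $N$-step explanation by setting $L_j=M_{j/N}$. Since $I(M_\theta:\mathbf A)$ is non-increasing in $\theta$ and bounded by $H(\mathbf A)$,

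$$I_{\rm sym}(\mathbf A)\le I_N(\mathbf A)\le I_{\rm sym}(\mathbf A)+H(\mathbf A)/N.\tag{4}$$

**Proposition 1.** *$I_{\rm sym}$ is monotone with respect to $\preceq$, additive over independent systems, and continuous.*

*Proof. Monotonicity.* Let $\mathbf A\preceq\mathbf B$. Take an explanation of $\mathbf B$, and make it conditionally independent of $\mathbf A$ given $\mathbf B$. The relation $\preceq$ survives conditioning on $M_\theta=m$, so by Lemma 3 the same family explains $\mathbf A$. By data processing, $I(M_\theta:\mathbf A)\le I(M_\theta:\mathbf B)$.

*Additivity.* Let $\mathbf A$ and $\mathbf B$ be independent. Explanations $(M_\theta)$ and $(M'_\theta)$ of the two systems, realized independently, give an explanation $(M_\theta M'_\theta)$ of $\mathbf{AB}$. Its cost is the sum of the two costs.

Conversely, $\mathbf A\preceq\mathbf{AB}$ and $\mathbf B\preceq\mathbf{AB}$. By Lemma 3, every explanation of $\mathbf{AB}$ explains both $\mathbf A$ and $\mathbf B$. Independence and (1) give

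$$I(M_\theta:\mathbf A)+I(M_\theta:\mathbf B)\le I(M_\theta:\mathbf{AB}),$$

and we integrate over $\theta$.

*Continuity.* By (4), $I_N\to I_{\rm sym}$ uniformly on the simplex $\mathcal P$ of distributions on a fixed state space. So it suffices to treat $I_N$. Let $K_j\subseteq\mathcal P$ be the set of $(j/N)$-free distributions. Put $F_0=0$ and

$$F_{j+1}(p)=\sup\Big\{\sum_m\lambda_m\big(H(q_m)+F_j(q_m)\big)\;:\;p=\sum_m\lambda_mq_m,\ q_m\in K_j\Big\},$$

where the supremum is over finite convex combinations. Such combinations exist because $K_j$ contains the vertices of $\mathcal P$. Choosing $L_{N-1},\dots,L_0$ in turn amounts to splitting $p$ successively into posteriors. Therefore $I_N=H-F_N/N$.

Suppose that $F_j$ is continuous. The graph of $H+F_j$ over $K_j$ is compact, and hence so is its convex hull. The function $F_{j+1}$ is the upper boundary of this hull, so it is concave and upper semicontinuous.

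If $p_n\to p$, we can write $p_n=(1-\varepsilon_n)p+\varepsilon_nq_n$ with $q_n\in\mathcal P$ and $\varepsilon_n\to0$. Concavity and $F_{j+1}\ge0$ give $F_{j+1}(p_n)\ge(1-\varepsilon_n)F_{j+1}(p)$. Hence $F_{j+1}$ is also lower semicontinuous, and the claim follows by induction. ∎

## 5 The Case of Two Variables

It remains to prove self-redundancy. The lower bound works for any number of agents. Put

$$\Phi(\mathbf A)=\sum_{i=1}^kH(A_i)-(k-1)H(\mathbf A),$$

so that $\Phi(X,Y)=I(X:Y)$.

**Theorem 2.** *Every system satisfies $I_{\rm sym}(\mathbf A)\ge\Phi(\mathbf A)$, and equality holds for pairs. That is,*

$$I(X:Y)=\inf\int_0^1I(M_\theta:XY)\,d\theta,\tag{5}$$

*where the infimum is over nested families as in Definition 2 for which $(X,Y)$ is $\theta$-weak given each value of $M_\theta$.*

*Proof.* Define $\Phi(\mathbf A|W)$ using conditional entropies. Then (2) reads

$$\Phi(\mathbf A)-\Phi(\mathbf A|W)\le\theta\,I(W:\mathbf A).\tag{6}$$

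With $\theta=1$ this inequality holds for every system.

Take an $N$-step explanation, let $L_N$ be constant, and put $r_j=I(L_j:\mathbf A)$. Apply (6) conditionally on each value of $L_{j+1}$, with $W=L_j$:

$$\Phi(\mathbf A|L_{j+1})-\Phi(\mathbf A|L_j)\le\frac{j+1}N\,(r_j-r_{j+1}),\qquad 0\le j<N.$$

Conditionally on $L_0$, inequality (6) with $\theta=0$ and $W=\mathbf A$ gives $\Phi(\mathbf A|L_0)\le0$. Summing by parts, we obtain $\Phi(\mathbf A)\le\frac1N\sum_{j=0}^{N-1}r_j$. Thus $\Phi\le I_N$ for all $N$, and the lower bound follows from (4).

For the upper bound let $\mathbf A=(X,Y)$. For a distribution $q$ of the pair, put

$$\psi_\theta(q)=H_q(X)+H_q(Y)-(1+\theta)H_q(XY).$$

The convex hull of the graph of $\psi_\theta$ is compact. So among all finite convex decompositions $q=\sum_w\lambda_wq_w$ there is one that minimizes $\sum_w\lambda_w\psi_\theta(q_w)$. Equivalently, there is a finite $W$ that maximizes

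$$I(W:X)+I(W:Y)-(1+\theta)I(W:XY).\tag{7}$$

The maximum is non-negative, since $W$ may be constant. Every posterior $q_w$ of positive weight is $\theta$-weak, for otherwise splitting it further would increase (7).

Start with a constant $L_N$. For $j=N-1,\dots,0$, choose such a maximizer $W$ with $\theta=j/N$, conditionally on each value of $L_{j+1}$, and set $L_j=L_{j+1}W$. This is an $N$-step explanation. By (1) and the non-negativity of the maximum,

$$I(X:Y|L_{j+1})-I(X:Y|L_j)\ge\frac jN\,(r_j-r_{j+1}).$$

Summing by parts again,

$$I(X:Y)\ge\frac1N\sum_{j=1}^{N-1}r_j\ge I_{\rm sym}(X,Y)-\frac{H(XY)}N .$$

Let $N\to\infty$. ∎

Proposition 1 and Theorem 2 together prove Theorem 1.

Austin [17] also splits a distribution for as long as a correlation functional decreases efficiently. Here the efficiency threshold is lowered gradually, which makes the two bounds meet. Formula (5) bears on the question in [1] of representing shared information by a random variable. A single variable gives too little in the sense of Gács and Körner, and too much in the sense of Wyner. A weighted, nested family recovers the mutual information.

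Theorem 1 also has a consequence that involves only ordinary mutual information. The proof below applies to any measure with the properties in that theorem, so the inequality is necessary for such a measure to exist.

**Corollary 1.** *Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs. For $t=1,\dots,m$, let $U_t$ and $V_t$ be functions of two disjoint subsets of these $2n$ variables, where the subsets may depend on $t$. If the pairs $(U_t,V_t)$ are mutually independent, then*

$$\sum_{t=1}^mI(U_t:V_t)\le\sum_{e=1}^nI(X_e:Y_e).$$

*Proof.* We may assume that all the subsets are non-empty. Introduce one agent for each of the $2n$ variables, and let it hold all the others. This system $\mathbf B$ is a product of $n$ independent systems. The $e$-th factor is equivalent under $\preceq$ to $(X_e,Y_e)$. Hence $I_{\rm sym}(\mathbf B)$ equals the right-hand side.

For each $t$, give an agent $V_t$ if its missing variable lies in the subset for $U_t$, and give it $U_t$ otherwise. This system is equivalent to $(U_t,V_t)$. The product of these $m$ independent systems lies below $\mathbf B$, and its value is the left-hand side. ∎

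## 6 Common Knowledge and Common Ancestors

A variable that is a function of every $A_i$ is common knowledge among the agents. The measure counts it in full.

**Proposition 2.** *If $C$ is a function of each $A_i$, then*

$$I_{\rm sym}(\mathbf A)=H(C)+\sum_cp(c)\,I_{\rm sym}(\mathbf A|C=c).$$

*Proof.* Under a $\theta$-free posterior, (2) with $W=C$ gives $kH(C)\le(k-1+\theta)H(C)$, so $C$ is constant. Hence in any explanation every $M_\theta$ determines $C$, and

$$I(M_\theta:\mathbf A)=H(C)+I(M_\theta:\mathbf A|C).$$

Restricting the family to the event $C=c$ gives an explanation of $p(\mathbf A|c)$. Conversely, explanations of the distributions $p(\mathbf A|c)$, each tagged with $c$, combine into an explanation of $\mathbf A$. ∎

As an example, let $T$ be uniform on a finite abelian group $G$, and let $A_i=T\bmod G_i$ for subgroups $G_i$. Take $C=T\bmod(G_1+\dots+G_k)$. Given $C$, the variable $T$ is distributed as a constant plus $N_1+\dots+N_k$, with independent $N_i$ uniform on $G_i$. Since $A_i$ does not depend on $N_i$, this is a $0$-model. Therefore

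$$I_{\rm sym}(\mathbf A)=\log\big|G/(G_1+\dots+G_k)\big|.$$

This covers the XOR example of [1], and it gives the values one and zero for the two situations in the introduction.

Next, suppose that the $A_i$ are nodes of a finite Bayesian network. Let $R$ be the collection of nodes that are ancestors of all $A_i$, where each node counts as its own ancestor. Steudel and Ay proved that $H(R)\ge\Phi(\mathbf A)$ [12, Theorem 10]. Our measure lies between these two quantities.

**Proposition 3.** $\ \Phi(\mathbf A)\le I_{\rm sym}(\mathbf A)\le I(R:\mathbf A)\le H(R)$.

*Proof.* The first inequality is Theorem 2. Write each node as a function of its parents and of its own independent finite noise variable. Since $R$ contains the parents of its members, the event $R=r$ involves only the noise variables of $R$. Given this event, the other noise variables remain independent, and each $A_i$ is a function of those attached to its ancestors outside $R$. None of them is used by all agents. So $M_\theta=R$ is an explanation. ∎

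## 7 The Case of Three Variables

Two variables have zero mutual information exactly when they need no common cause. We now prove the analogue for three. Call a triple *triangular* if its distribution can be realized as

$$A_1=f_1(Z_2,Z_3),\qquad A_2=f_2(Z_1,Z_3),\qquad A_3=f_3(Z_1,Z_2)$$

with independent finite $Z_1,Z_2,Z_3$.

By grouping the atoms according to an agent that does not see them, we find that the triangular triples are those with a $0$-model. By the proof of Proposition 3, they are also the triples that occur in some finite Bayesian network with no ancestor common to all three.

**Theorem 3.** *$I_{\rm sym}(A_1,A_2,A_3)=0$ if and only if the triple is triangular.*

The difficulty is that a weak pair on a large state space can be far from independent. The next lemma shows that an independent pair can nevertheless imitate it. It is a version of the dense model theorem (see [19]), proved by the weak regularity argument of Frieze and Kannan [18].

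**Lemma 4.** *For every $\varepsilon>0$ there is a $\theta>0$ with the following property. For every $\theta$-weak pair $(X,Y)$ and every function $h$ of it, there is a channel $\kappa(c|x,y)$ such that, for all sets $U,V$ and all values $c$,*

$$\Big|P\big(X\in U,\,Y\in V,\,h(X,Y)=c\big)-\sum_{x\in U,\,y\in V}p(x)p(y)\,\kappa(c|x,y)\Big|\le\varepsilon .$$

*Proof.* Let $\eta=\varepsilon/2$. Given partitions of the two state spaces, let $\kappa(\cdot|x,y)$ be the conditional distribution of $h$ on the product cell containing $(x,y)$. On each cell of probability zero choose any fixed distribution. Write $\kappa_c=\kappa(c|X,Y)$.

Start with the trivial partitions. Suppose that some $U,V,c$ satisfy

$$\big|E\big[1_U(X)1_V(Y)(1_{h=c}-\kappa_c)\big]\big|>\eta .\tag{8}$$

Refine the partitions by $U$ and $V$, and let $\kappa'$ be the new channel. Then (8) also holds with $\kappa'_c$ in place of $1_{h=c}$, so $E(\kappa'_c-\kappa_c)^2>\eta^2$. By orthogonality of conditional expectations, the quantity $\sum_cE\kappa_c^2\in[0,1]$ increases by more than $\eta^2$. After at most $\eta^{-2}$ refinements, no $U,V,c$ satisfy (8).

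The first partition then has at most $2^{1/\eta^2}$ cells. So $1_U(x)1_V(y)\kappa(c|x,y)$ is a sum of at most that many products $u(x)v(y)$ of functions with values in $[0,1]$. By Lemma 2, its expectations under $p(x,y)$ and under $p(x)p(y)$ differ by at most $2^{1/\eta^2}\theta$. Choose $\theta\le\eta\,2^{-1/\eta^2}$. ∎

*Proof of Theorem 3.* A triangular triple is explained by a constant, so its value is zero.

Conversely, let $I_{\rm sym}(\mathbf A)=0$ and $\theta>0$. The cost of an explanation is at least $\theta\,I(M_\theta:\mathbf A)$. Hence there are $\theta$-free posteriors with arbitrarily small divergence from $p(\mathbf A)$. By Pinsker's inequality, $\mathbf A$ is $\theta$-free.

Fix $\varepsilon>0$ and take $\theta$ from Lemma 4. Choose a $\theta$-model whose probabilities differ from those of $\mathbf A$ by at most $\varepsilon$. We first simplify this model.

For each atom select one agent that does not see it, and let the other two agents see it. If both atoms of a pair are hidden from the same agent, merge them into one atom and pair it with a constant hidden from another agent. Each pair is now associated with two distinct agents. Join all pairs associated with the same two agents, putting together the atoms hidden from the same agent. By Lemma 1 the result is again $\theta$-weak. This leaves three independent $\theta$-weak pairs, one for each two agents.

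Let $(X,Y)$ be the pair for agents 1 and 2. Let $Q$ consist of the other two pairs, and let $Q_i$ be the part of $Q$ seen by agent $i$. The three outputs have the form

$$f(X,Q_1),\qquad g(Y,Q_2),\qquad h(X,Y,Q_3).$$

For each value $q_3$, apply Lemma 4 to $h(\cdot,\cdot,q_3)$ to obtain a channel $\kappa_{q_3}$. Replace $(X,Y)$ by an independent pair $(X',Y')$ with the same marginals. Agents 1 and 2 keep their functions, and agent 3 draws its output from $\kappa_{Q_3}(\cdot|X',Y')$.

For a fixed value of $Q$, prescribing the first two outputs restricts the pair to a rectangle $U\times V$. So each output probability changes by at most $\varepsilon$.

The randomness used by agent 3 can be appended to $X'$. We then have a model of the same form, in which one pair is independent and the other two are unchanged. Treating these two in the same way gives a triangular distribution whose probabilities are within $4\varepsilon$ of those of $\mathbf A$.

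It remains to note that the triangular distributions form a closed set, by the argument of [20]. Let $d$ be the number of joint states. The distribution of a triangular triple is an average over the values of $Z_1$. By Carathéodory's theorem, we can replace $Z_1$ by a variable with at most $d$ values without changing this average. We then do the same for $Z_2$ and $Z_3$. Only finitely many choices of the $f_i$ remain, so the set is a finite union of continuous images of compact sets. ∎

For example, the uniform distribution on $\{100,010,001\}$ is not triangular [21]. It therefore has $I_{\rm sym}>0$, although it has no non-trivial common knowledge and $\Phi<0$.

The zeros in Theorem 3 are forced by the axioms, and they have a consequence for the synergy

$$CI(S:X_1;X_2)=I(S:X_1X_2)-I(S:X_1)-I(S:X_2)+I_\cap(S:X_1;X_2).$$

**Theorem 4.** *Let $I_\cap$ satisfy* **(GP)**, **(S₀)**, **(I)**, **(M)**, **(LM)** *and* **(Ad)**. *Then $I_\cap(S:X_1;X_2)=0$ for every triangular triple $(S,X_1,X_2)$. Moreover, $CI(S:X_1;X_2)<0$ for the distribution of three bits that gives probability $7/32$ to each of $000$ and $111$, and $3/32$ to each other state.*

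*Proof.* By **(M)** and **(S₀)**,

$$I_\cap(S:A;B)=I_\cap(S:A;B;BB')\le I_\cap(S:A;BB').$$

Together with **(LM)**, this shows that enlarging any of the three arguments cannot decrease $I_\cap$. For a triangular triple we obtain

$$0\le I_\cap(S:X_1;X_2)\le I_\cap(Z_2Z_3:Z_1Z_3;Z_1Z_2).$$

By **(Ad)**, the right-hand side is a sum of three terms, each with a constant argument. These terms vanish by **(GP)**, **(M)** and **(I)**.

Now take three independent fair coins $C_1,C_2,C_3$. Let agent $i$ copy one of the two coins $C_j$ with $j\ne i$, chosen independently and uniformly. Its choice can be included in one of the two hidden variables that it sees, so the triple is triangular.

Two agents pick the same coin with probability $1/4$, and so they agree with probability $5/8$. The distribution is invariant under permuting the agents and under flipping all bits. These facts determine it to be the stated one. Since $I_\cap=0$,

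$$CI=\tfrac7{16}\log\tfrac74+\tfrac9{16}\log\tfrac34-3\big(\tfrac58\log\tfrac54+\tfrac38\log\tfrac34\big)=-\frac1{16}\log\frac{5^{30}\,3^{9}}{7^{7}\,2^{64}}\approx-0.0169 .\qquad∎$$

Since **(S₁)** and **(M)** imply **(LM)**, the theorem applies to every additive, strongly symmetric measure that satisfies the Williams–Beer axioms. By Theorem 3, none of these measures has fewer zeros on triples than $I_{\rm sym}$.

Additivity cannot be omitted from Theorem 4. The smallest mutual information between any two of $S,A_1,\dots,A_k$ satisfies the Williams–Beer axioms and **(S₁)**. Its synergy for two explanatory variables is non-negative, because $I(S:X_1)+I(S:X_2)-I(S:X_1X_2)$ is at most each of the three pairwise mutual informations.

## 8 Conclusions

Mutual information extends to any number of finite variables as a non-negative, symmetric, monotone, additive and continuous quantity. The extension counts common knowledge in full and is a lower bound on the entropy of common ancestors. For three variables it is positive exactly when such an ancestor is needed. Strong symmetry therefore does not force a measure to compare only amounts of information.

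The price is the sign of the synergy. The obstruction in [1] appears with three explanatory variables. Under additivity it appears with two, and left monotonicity already suffices to produce it.

Several questions remain open. We do not know whether Theorem 3 extends to four or more variables, where the same pair is seen in full by several agents. We do not claim that $I_{\rm sym}$ is the only measure with the properties of Theorem 1. Finally, we have no general algorithm for evaluating it, because we have no bound on the size of $\theta$-models for $\theta>0$.

## References

1. N. Bertschinger, J. Rauh, E. Olbrich, J. Jost: Shared information – new insights and problems in decomposing information in complex systems. Proc. ECCS 2012; arXiv:1210.5902.
2. P. L. Williams, R. D. Beer: Nonnegative decomposition of multivariate information. arXiv:1004.2515.
3. M. Harder, C. Salge, D. Polani: Bivariate measure of redundant information. Phys. Rev. E 87 (2013).
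4. J. Rauh, N. Bertschinger, E. Olbrich, J. Jost: Reconsidering unique information: towards a multivariate information decomposition. Proc. ISIT 2014.
5. P. H. Matthias, A. Makkeh, M. Wibral, A. J. Gutknecht: Novel inconsistency results for partial information decomposition. arXiv:2512.16662.
6. A. Liardi, K. J. A. Down, G. Blackburne, M. Neri, P. A. M. Mediano: The mathematical landscape of partial information decomposition. arXiv:2603.06678.
7. J. Rauh, P. K. Banerjee, E. Olbrich, G. Montúfar, J. Jost: Continuity and additivity properties of information decompositions. arXiv:2204.10982.
8. N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, N. Ay: Quantifying unique information. Entropy 16 (2014).
9. P. Gács, J. Körner: Common information is far less than mutual information. Probl. Control Inf. Theory 2 (1973).
10. A. D. Wyner: The common information of two dependent random variables. IEEE Trans. Inf. Theory 21 (1975).
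11. L. Yu, H. Li, C. W. Chen: Generalized common informations: measuring commonness by the conditional maximal correlation. arXiv:1610.09289.
12. B. Steudel, N. Ay: Information-theoretic inference of common ancestors. arXiv:1010.5720.
13. R. Ahlswede, P. Gács: Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab. 4 (1976).
14. C. Nair: Equivalent formulations of hypercontractivity using information measures. Int. Zurich Seminar on Communications, 2014.
15. S. Beigi, A. Gohari: Monotone measures for non-local correlations. IEEE Trans. Inf. Theory 61 (2015).
16. H. S. Witsenhausen: On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28 (1975).
17. T. Austin: Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.
18. A. Frieze, R. Kannan: Quick approximation to matrices and applications. Combinatorica 19 (1999).
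19. O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan: Dense subsets of pseudorandom sets. Proc. FOCS 2008.
20. D. Rosset, N. Gisin, E. Wolfe: Universal bound on the cardinality of local hidden variables in networks. Quantum Inf. Comput. 18 (2018).
21. E. Wolfe, R. W. Spekkens, T. Fritz: The inflation technique for causal inference with latent variables. J. Causal Inference 7 (2019).
22. R. G. James, J. P. Crutchfield: Multivariate dependence beyond Shannon information. arXiv:1609.01233.
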